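\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dom}{\mathcal{D}}

\begin{document}

\title{A Pareto tail plot from every continuous, strictly Lorenz monotone inequality index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tail plot reduces the distribution above a threshold to one number, and a plateau is read as evidence of a Pareto tail. We justify this reading for every continuous inequality index that is strictly increasing in the Lorenz order. Applied to the reciprocal exceedances of an unbounded positive variable, such an index is constant only for Pareto distributions, and it converges to an interior point of its range if and only if the distribution lies in a Fr\'echet domain of attraction. No moments and no density are assumed. Even without convergence, the upper and lower limits of the plot give sharp conditions for finite and infinite moments. Convergence in probability of the sample plot characterizes the same domains. Applied to suitable powers of the excesses, the indices characterize the generalized Pareto distributions and their domains of attraction, under a moment condition for positive powers and for nonincreasing densities for negative powers. The proofs rest on a maximum principle and require neither linearity nor differentiability of the index.
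\end{abstract}

{\bfseries Keywords:} Pareto distribution, domain of attraction, Lorenz order, Mercerian theorem, infinite mean, single huge jump.

\section{Introduction}

The Pareto distribution $F(x)=1-(x_m/x)^{\alpha}$, $x\ge x_m>0$, reproduces itself up to scale when it is conditioned to exceed a threshold. The generalized Pareto distribution (GPD) with shape $\xi\in\mathbb R$ does so up to location and scale. Any measure of shape, plotted against the threshold, is therefore flat under these models. Many graphical diagnostics exploit this stability; see \citet{BD} for a review. A user of such a plot needs the converse. Does a plateau force a Pareto tail? And if the plot merely stays above the level belonging to $\alpha=1$, must the mean be infinite?

The mean excess plot cannot address the second question, since it presupposes a finite mean \citep{GR10}. For this reason, \citet{Klar} introduced the function
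\begin{equation}\label{klar}
t(u)=\Ex\Big[\frac{|X_1-X_2|}{X_1+X_2}\,\Big|\,\min\{X_1,X_2\}\ge u\Big],
\end{equation}
where $X_1,X_2$ are independent copies of a positive variable $X$. He characterized the Pareto distribution by its constancy and proved convergence for a subclass of the regularly varying distributions. Two features of (\ref{klar}) motivate the present article. Its kernel is, up to a factor, the Gini index of a pair, so the plot measures inequality among exceedances. Moreover, the kernel is unchanged if the observations are replaced by their reciprocals, which are bounded above any threshold. One can thus apply \emph{any} inequality index to the reciprocal exceedances without a moment restriction, and ask which indices give a trustworthy plot.

The earlier answers known to us concern particular functionals. \citet{Bh} characterized the Pareto distribution by truncation invariance of the whole Lorenz curve, and \citet{OPT} did so with the Gini index and certain moment-based indices. The first two moments of the excesses characterize the domains of attraction with $\xi<1/2$ \citep{BH}; the corresponding plot of the coefficient of variation is studied by \citet{CDL}. For sample statistics, \citet{Ma} proved a converse for the Hill estimator, and \citet{GR11} obtained converses for the mean excess plot under additional assumptions. The general tools are the Mercerian theorems of Karamata, Drasin--Shea and Jordan \citep[Chapters 1 and 5]{BGT} and their ratio versions \citep{BI}. These deal with linear transforms and, in general, require information on the complex zeros of a Mellin transform.

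We show that the Pigou--Dalton transfer principle, that is, strict monotonicity in the Lorenz order, can replace all of this structure. Under continuity and the conditions listed in Section \ref{sec2}, every index obeying this principle characterizes both the model and its domain of attraction. In particular, there are location and scale invariant plots with this property that need no moments, provided the density is nonincreasing.

As an illustration, the Gini index of the reciprocal exceedances is
\begin{equation}\label{gini}
\frac{\Ex\big[\,|X_1^{-1}-X_2^{-1}|\;\big|\,\min\{X_1,X_2\}>u\big]}
{\Ex\big[\,X_1^{-1}+X_2^{-1}\;\big|\,\min\{X_1,X_2\}>u\big]} .
\end{equation}
This is (\ref{klar}) with each pair weighted by $X_1^{-1}+X_2^{-1}$. For a continuous distribution on $(0,\infty)$ and $0<\alpha<\infty$, it converges to $1/(2\alpha+1)$ exactly when the tail is regularly varying with index $-\alpha$. The mean is infinite if its lower limit exceeds $1/3$, and finite if its upper limit is below $1/3$.

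Section \ref{sec2} contains the main theorem and shows that its order assumption cannot simply be relaxed. Section \ref{sec3} treats moments and super heavy tails, Section \ref{sec4} treats the sample plot, and Section \ref{sec5} concludes. Proofs are in the appendices.

\section{A characterization by an arbitrary inequality index}\label{sec2}

Let $\mu$ be the standard exponential distribution. We regard functions on $(0,\infty)$ as random variables under $\mu$ and write $L^r=L^r(\mu)$. A variable $Z\ge0$ with $0<\Ex Z<\infty$ has the Lorenz curve $\ell_Z(v)=\int_0^vF_Z^{-1}(w)\,dw/\Ex Z$. We write $Z\le_LZ'$ if $\ell_Z\ge\ell_{Z'}$.

\begin{definition}
Let $1\le r<\infty$. An \emph{inequality index of order $r$} is a real functional $I$ on the nonnegative, nonzero elements of $L^r$ such that
\begin{enumerate}
\item[(I1)] $Z\le_LZ'$ implies $I(Z)\le I(Z')$, with equality only if $\ell_Z=\ell_{Z'}$;
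\item[(I2)] $I$ is continuous with respect to the norm of $L^r$.
\end{enumerate}
\end{definition}

By (I1), $I$ is law invariant and scale invariant, and its minimum is $I(1)$. Examples of order $1$ are the Gini index, all weighted areas $\int_0^1(v-\ell_Z(v))w(v)\,dv$ with integrable $w>0$, and the Atkinson indices $1-(\Ex Z^q)^{1/q}/\Ex Z$ with $0<q<1$. The Theil index has every order $r>1$, and the coefficient of variation has order $2$. Continuous, strictly increasing functions of finitely many indices are again indices.

Let $X\sim F$. Throughout, $F$ has no atom at its right endpoint. Put
\[
Q(s)=\inf\{x:F(x)>1-e^{-s}\},\qquad s>0 .
\]
For $\kappa\in\{0,1\}$ and a power $p\ne0$, define
\[
Y_s(x)=Q(s+x)-\kappa Q(s),\qquad J(s)=I(Y_s^p),\qquad a(s)=(\Ex Y_s^p)^{1/p}.
\]
The function $J$ is the \emph{tail plot}. For continuous $F$ and $u=Q(s)$, the variable $Y_s$ has the conditional law of $X-\kappa u$ given $X>u$. Thus $\kappa=0$ uses the exceedances and gives a scale invariant plot, while $\kappa=1$ uses the excesses and gives a location and scale invariant plot. We always assume one of the following four settings, each with its interval $\Xi$ of shapes.

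\begin{center}
\begin{tabular}{cccc}
\hline
$\kappa$ & power & assumption on $F$ & $\Xi$\\ \hline
$0$ & $p<0$ & $X>0$ & $(0,\infty)$\\
$0$ & $p>0$ & $X>0$, $\Ex X^{pr}<\infty$ & $(0,1/(pr))$\\
$1$ & $-1/r<p<0$ & nonincreasing density & $\mathbb R$\\
$1$ & $0<p\le1$ & $\Ex X_+^{pr}<\infty$ & $(-\infty,1/(pr))$\\ \hline
\end{tabular}
\end{center}

The moment assumptions only say that $J$ is defined. In the third row, $F$ has a finite left endpoint $x_m$ and a density that is nonincreasing on $(x_m,\infty)$, so only shapes $\xi\ge-1$ actually occur for $F$. For limit statements an ultimately nonincreasing density suffices, since conditioning on $X>u$ only shifts the plot.

The model functions are
\[
P_\xi(x)=e^{\xi x}\quad(\kappa=0),\qquad P_\xi(x)=\frac{e^{\xi x}-1}{\xi}\quad(\kappa=1),
\]
with $P_0(x)=x$ in the second case. Their levels are $c(\xi)=I(P_\xi^p)$, $\xi\in\Xi$. For the Gini index, $c(\xi)=\xi/(2+\xi)$ if $\kappa=0,\ p=-1$, and $c(\xi)=1/(2-\xi)$ if $\kappa=p=1$.

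Let $\Dom_\xi$ be the max-domain of attraction with extreme value index $\xi$. In each of the four settings and for $\xi\in\Xi$, we have $F\in\Dom_\xi$ if and only if there is a positive function $\sigma$ with
\begin{equation}\label{doa}
\lim_{s\to\infty}Y_s(x)/\sigma(s)=P_\xi(x)\qquad\text{for all }x>0 .
\end{equation}
In that case $\sigma(s+x)/\sigma(s)\to e^{\xi x}$, and for $\kappa=0$ one can take $\sigma=Q$ \citep[Theorems 1.1.6 and B.2.1, Corollary 1.2.10]{HF}.

\begin{theorem}\label{main}
Let $I$ be any inequality index of order $r$, and assume one of the four settings.
\begin{enumerate}
\item[a)] The function $c$ is continuous and strictly increasing on $\Xi$. If $p<0$ or $r=1$, then $c(\Xi)=(I(1),\sup I)$, and this interval contains all values of $J$.
\item[b)] For $\xi\in\Xi$, we have $J(s)=c(\xi)$ for all $s>0$ if and only if $F$ is a Pareto distribution with $\alpha=1/\xi$ (for $\kappa=0$), or a GPD with shape $\xi$ and arbitrary location and scale (for $\kappa=1$).
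\item[c)] For $\xi\in\Xi$,
\[
\lim_{s\to\infty}J(s)=c(\xi)\quad\Longleftrightarrow\quad F\in\Dom_\xi .
\]
\end{enumerate}
\end{theorem}

The level of the plot remains informative when there is no limit. It bounds the growth of the scale $a$, which for $\kappa=p=1$ is the mean excess.

\begin{theorem}\label{band}
In the situation of Theorem \ref{main}, let $s_1>0$ and $\xi_2\in\Xi$, and suppose that $\limsup_{s\to\infty}J(s)<c(\xi_2)$. Then, for some $C$,
\[
a(s+x)\le Ce^{\xi_2x}a(s),\qquad s\ge s_1,\ x\ge0 .
\]
If, in addition, $\xi_1\in\Xi$ and $\liminf_{s\to\infty}J(s)>c(\xi_1)$, then $C$ can be chosen so that also $a(s+x)\ge C^{-1}e^{\xi_1x}a(s)$ in the same range.
\end{theorem}

Both theorems rest on a comparison principle. For a nondecreasing function $A:[0,\infty)\to[0,\infty)$, put
\[
a_A(x)=\Big(\int_0^\infty\big(A(x+y)-\kappa A(x)\big)^pe^{-y}\,dy\Big)^{1/p}.
\]
Call $A$ \emph{admissible} if $\kappa A(0)=0$, $A^p\in L^r$ and $a_A(0)=1$. For $\kappa=1$ and $p<0$ we also require that the difference quotients of $A$ are bounded away from zero on each bounded interval. The function $A_s=Y_s/a(s)$ is admissible, and so is a unique multiple $\bar P_\xi$ of $P_\xi$ for $\xi\in\Xi$. They satisfy
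\begin{equation}\label{cocycle}
a_{A_s}(x)=\frac{a(s+x)}{a(s)},\qquad a_{\bar P_\xi}(x)=e^{\xi x}.
\end{equation}

\begin{proposition}\label{comp}
Let $\kappa$ and $p$ be as in one of the four settings. If $A,B$ are admissible and $a_A\le a_B$ almost everywhere, then $A^p\le_LB^p$. Hence $I(A^p)\le I(B^p)$, with equality only if $A=B$ almost everywhere.
\end{proposition}

This explains why one number suffices. Suppose that $a(s+h)/a(s)$, for fixed $h>0$, attains its maximum at $s$. By (\ref{cocycle}), $a_{A_{s+h}}\le a_{A_s}$, so $A_{s+h}^p$ and $A_s^p$ are Lorenz ordered. If the plot is flat, they must coincide. Thus an oscillating tail produces two comparable thresholds, and a strict index distinguishes them. Passing to an extremal increment in this way is borrowed from the classical proof of the Choquet--Deny theorem \citep[Chapter XI]{Fe}. For $\kappa=p=1$, Proposition \ref{comp} is the known fact that the excess wealth order implies the dilation order \citep{FPS}; the other powers of the excesses need a separate argument.

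\begin{example}\label{ex}
Let $\kappa=0$ and $Q(s)=\exp(\xi s+\varepsilon\sin\omega s)$ with $\xi\in\Xi$ and $0<\varepsilon<\xi/\omega$. The tail is not regularly varying.
\begin{enumerate}
\item[a)] \emph{Strictness cannot be dropped.} The functional $I(Z)=-\ell_Z(1/2)$ is continuous and nondecreasing in the Lorenz order. For $\omega=2\pi/\log2$ we have $Q(s+\log2)=2^\xi Q(s)$, so the plot is constant.
\item[b)] \emph{The Lorenz order cannot be replaced by the star order.} Represent positive variables by nondecreasing functions; the star order means that $Z'/Z$ is nondecreasing. Let $\varphi$ be bounded, continuous and strictly increasing, with $\varphi(z)=z$ on $[0,1]$, and put
\[
I(Z)=\int_0^\infty\varphi\Big(\log\frac{Z(x+1)}{Z(x)}\Big)(3+4x^3)e^{-x}\,dx .
\]
Like the functional in (\ref{klar}), this one is bounded, scale invariant, weakly continuous on positive variables and strictly increasing in the star order. However, $(1-i\sqrt3)^3=-8$ gives $\int_0^\infty e^{i\sqrt3x}(3+4x^3)e^{-x}dx=0$. For $p=1$, $\xi=1/2$, $\varepsilon=1/10$ and $\omega=\sqrt3$, the plot therefore equals $27/2$ at every threshold.
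\end{enumerate}
\end{example}

\section{Moments and the principle of a single huge jump}\label{sec3}

In this section and the next, $\kappa=0$ and $p<0$, so that neither moments nor a density are assumed. By Theorem \ref{main}a), the plot can be drawn on the scale of the shape parameter as $\xi(s)=c^{-1}(J(s))$. Let $\xi_*\le\xi^*$ be its lower and upper limits in $[0,\infty]$.

\begin{theorem}\label{free}
Let $X>0$, $\kappa=0$ and $p<0$, and let $I$ be any inequality index.
\begin{enumerate}
\item[a)] For $0<\xi_1<\xi_*$, the ratio $Q(s+x)/(e^{\xi_1x}Q(s))$ is bounded away from zero on $s\ge1$, $x\ge0$. For $\xi_2>\xi^*$, the ratio $Q(s+x)/(e^{\xi_2x}Q(s))$ is bounded there. In particular, for $q>0$,
\[
q\,\xi^*<1\ \Longrightarrow\ \Ex X^q<\infty,\qquad q\,\xi_*>1\ \Longrightarrow\ \Ex X^q=\infty .
\]
\item[b)] For each $\xi\in[0,\infty]$, we have $\xi(s)\to\xi$ if and only if $Q(s+x)/Q(s)\to e^{\xi x}$ for all $x>0$.
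\end{enumerate}
\end{theorem}

Pareto distributions show that the constant $1$ in a) cannot be improved.

In the terminology of \citet{Klar}, an absolutely continuous distribution obeys the \emph{principle of a single huge jump} if $|X_1-X_2|/(X_1+X_2)$, given $\min\{X_1,X_2\}=u$, tends to $1$ in probability as $u\to\infty$. Under this condition, the maximum exceeds $\lambda u$ with probability $\bar F(\lambda u)/\bar F(u)$ for $\lambda>1$, where $\bar F=1-F$. The principle therefore amounts to slow variation of $\bar F$, which by inversion is the case $\xi=\infty$ in b). Hence it holds exactly when the plot tends to $\sup I$, whichever index is used.

\section{An estimator based on the largest observations}\label{sec4}

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of an iid sample from $F$. The sample plot consists of the values $\hat J_{k,n}$ of $I$ at the empirical distribution of $X_{(n-k+1)}^p,\dots,X_{(n)}^p$. For the plot (\ref{gini}),
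\[
\hat J_{k,n}=\frac{\sum_{i=1}^k(2i-k-1)/X_{(n-i+1)}}{k\sum_{i=1}^k1/X_{(n-i+1)}},
\]
and the estimate of $\alpha$ is $(1/\hat J_{k,n}-1)/2$. After sorting, two cumulative sums give the entire graph.

The next statement is deterministic. It applies to empirical quantile functions, whatever mechanism produced the data.

\begin{proposition}\label{det}
Let $\kappa=0$, $p<0$ and $0<\xi<\infty$. Let $Q_n$ be positive nondecreasing functions on $(0,\infty)$, and put $J_n(s)=I(Q_n(s+\cdot)^p)$. Suppose that, for each $s$ in a dense subset of $(0,\infty)$, there are $s_n\to s$ with $J_n(s_n)\to c(\xi)$. Then $Q_n(s')/Q_n(s)\to e^{\xi(s'-s)}$ for all $s,s'>0$.
\end{proposition}

This yields, for all indices at once, an analogue of the theorem of \citet{Ma} on the Hill estimator.

\begin{theorem}\label{sample}
Let $X>0$, $\kappa=0$, $p<0$ and $0<\xi<\infty$. For any inequality index, the following are equivalent:
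\begin{enumerate}
\item[(i)] $F\in\Dom_\xi$;
\item[(ii)] $\hat J_{k_n,n}\to c(\xi)$ in probability whenever $k_n\to\infty$ and $k_n/n\to0$;
\item[(iii)] $\hat J_{\lfloor q\sqrt n\rfloor,n}\to c(\xi)$ in probability for every rational $q\in(0,1)$.
\end{enumerate}
\end{theorem}

\section{Concluding remarks}\label{sec5}

Within the four settings, a plot built from a continuous, strictly Lorenz monotone index has no false plateaus at the model levels. The index can therefore be chosen for efficiency or ease of interpretation, without a new characterization theorem for each choice. The theorem does not cover $t$ itself, which is not Lorenz monotone, but it covers the weighted form (\ref{gini}). Example \ref{ex}b) shows that the evident qualitative properties of $t$ would not support a general result. We have not treated powers $p>1$ of the excesses, negative powers of the excesses without a monotone density, or the sample plot outside the first setting.

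\appendix

\section{Proof of Proposition \ref{comp}}

Let $f(z)=z^p/p$, which is increasing, and put
\[
m_A(x)=f(a_A(x))=\int_0^\infty f\big(A(x+y)-\kappa A(x)\big)e^{-y}\,dy .
\]
Then $m_A\le m_B$ at $0$ and almost everywhere. Both $A^p$ and $B^p$ have mean one; they are nondecreasing for $p>0$ and nonincreasing for $p<0$. In either case, $A^p\le_LB^p$ is equivalent to
\begin{equation}\label{tails}
\int_v^\infty f(A)\,d\mu\le\int_v^\infty f(B)\,d\mu,\qquad v\ge0 .
\end{equation}
The assertion on equality then follows from (I1) and monotonicity. For $\kappa=0$, the two sides of (\ref{tails}) are the continuous functions $e^{-v}m_A(v)$ and $e^{-v}m_B(v)$, and we are done.

Let $\kappa=1$, so that $-1<p\le1$ and $f$ is concave. For $\delta>0$ put $f_\delta(z)=f(z+\delta)$, and define $m_A^\delta$ with $f_\delta$ in place of $f$.

\medskip\noindent
\emph{Step 1: a monotone ratio.} Let $A,B$ be any nondecreasing functions vanishing at $0$. For $x\le y$, let $K(x,y)$ be the divided difference of $f_\delta$ at the points $A(y)-A(x)$ and $B(y)-B(x)$, or the derivative if they coincide. By concavity, $0<K(0,y)\le K(x,y)\le f'(\delta)$. We claim that
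\[
\rho_x(y)=K(x,y)/K(0,y)
\]
is nonincreasing in $y\ge x$. For $p=1$ it is constant. For $0<|p|<1$ we use the Stieltjes representation
\[
\frac{f(z')-f(z)}{z'-z}=\frac{\sin\pi p}{\pi p}\int_0^\infty\frac{\lambda^p\,d\lambda}{(\lambda+z)(\lambda+z')},\qquad z,z'>0 .
\]
It gives $\rho_x(y)=\int g_y\,d\pi_y$, where
\[
g_y(\lambda)=\frac{\lambda+\delta+A(y)}{\lambda+\delta+A(y)-A(x)}\cdot\frac{\lambda+\delta+B(y)}{\lambda+\delta+B(y)-B(x)}
\]
and $\pi_y$ is the probability measure on $(0,\infty)$ with density proportional to
\[
\lambda^p\,(\lambda+\delta+A(y))^{-1}(\lambda+\delta+B(y))^{-1}.
\]
The function $g_y(\lambda)$ is nonincreasing in both $y$ and $\lambda$. For $y<y'$, the ratio $d\pi_{y'}/d\pi_y$ is nondecreasing in $\lambda$, so $\pi_{y'}$ is stochastically larger than $\pi_y$. Hence $\int g_{y'}d\pi_{y'}\le\int g_yd\pi_{y'}\le\int g_yd\pi_y$, as claimed.

\medskip\noindent
\emph{Step 2: the bounded case.} Suppose further that $A,B$ are bounded, that $A$ is constant on $[H,\infty)$, and that $m_A^\delta\le m_B^\delta$ at $0$ and almost everywhere on $[0,H]$. We show that (\ref{tails}) holds for $f_\delta$. Put $D=B-A$, $\nu(dy)=K(0,y)e^{-y}dy$ and
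\[
N(v)=\nu(v,\infty),\qquad W(v)=\frac1{N(v)}\int_v^\infty D\,d\nu,\qquad G=W-D .
\]
Since $N(v)W(v)=\int_v^\infty(f_\delta(B)-f_\delta(A))\,d\mu$, we know that $W(0)\ge0$ and must show $W\ge0$. The function $W$ is locally absolutely continuous with $dW=G\,d\nu/N$. It therefore suffices to prove $G\ge0$ almost everywhere. Note that $G$ is bounded, and that $G\ge0$ on $[H,\infty)$ because $D$ is nondecreasing there.

For almost every $x\in[0,H]$, the hypothesis reads
\[
\int_x^\infty\big(D(y)-D(x)\big)\rho_x(y)\,\nu(dy)\ge0 .
\]
Insert $D(y)-D(x)=G(x)-G(y)+\int_x^yG\,d\nu/N$, and put $R_x(w)=\int_w^\infty\rho_x\,d\nu$. Fubini's theorem gives
\[
G(x)R_x(x)\ge\int_x^\infty G(w)\Big(\rho_x(w)-\frac{R_x(w)}{N(w)}\Big)\nu(dw).
\]
By Step 1, the bracket lies between $0$ and $\rho_x(w)$. Moreover, $R_x(H)\ge N(H)$ and $R_x(x)\le f'(\delta)$. If $\eta$ is the essential supremum of the negative part of $G$, it follows that
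\[
G(x)\ge-\eta\Big(1-\frac{R_x(H)}{R_x(x)}\Big)\ge-\eta\Big(1-\frac{N(H)}{f'(\delta)}\Big)
\]
for almost every $x\in[0,H]$. As $N(H)>0$, this forces $\eta=0$.

\medskip\noindent
\emph{Step 3: approximation.} Now let $A,B$ be as in the proposition. Fix $H,\varepsilon>0$ and put $B_\varepsilon(y)=B(y)+\varepsilon y$. For $x\le H$ and $1\le y\le2$, replacing $B$ by $B_\varepsilon$ raises $f(B(x+y)-B(x))$ by at least $f(B(H+2)+\varepsilon)-f(B(H+2))>0$. Thus $m_{B_\varepsilon}\ge m_B+2\theta$ on $[0,H]$ for some $\theta>0$.

Let $\tilde B(y)=B_\varepsilon(y\wedge H')$ with $H'\ge H+1$. On $[0,H]$,
\[
m_{B_\varepsilon}-m_{\tilde B}\le e^H\int_{H'}^\infty\big(f(B_\varepsilon)-f(\varepsilon)\big)\,d\mu\le\theta
\]
if $H'$ is large. Next, $m_A^\delta\to m_A$ uniformly on $[0,H]$ as $\delta\downarrow0$. For $p>0$ this follows from $f_\delta-f\le\delta^p/p$. For $p<0$ it follows by dominated convergence, because $f_\delta-f$ is nonincreasing, $p>-1$, and $A(x+y)-A(x)\ge d\,(y\wedge1)$ for all $x\le H$ and some $d>0$.

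With $\tilde A(y)=A(y\wedge H)$ and all small $\delta$, we obtain
\[
m^\delta_{\tilde A}\le m_A^\delta\le m_A+\theta\le m_B+\theta\le m_{\tilde B}\le m^\delta_{\tilde B}
\]
at $0$ and almost everywhere on $[0,H]$. Step 2, applied to $\tilde A$ and $\tilde B$, yields
\[
\int_v^\infty f\big(A(y\wedge H)\big)\,\mu(dy)\le\int_v^\infty f\big(B(y)+\varepsilon y+\delta\big)\,\mu(dy).
\]
Letting $\delta\downarrow0$, $\varepsilon\downarrow0$ and $H\uparrow\infty$ proves (\ref{tails}). \qed

\section{Proofs of Theorems \ref{main} and \ref{band}}

Below, $C$ and $d$ denote positive constants that may change from line to line.

\begin{lemma}\label{top}
The supremum of $I$ is not attained. For every $\theta<\sup I$ there are $h,\eta>0$ such that $I(Z)\le\theta$ implies $\ell_Z(e^{-h})\ge\eta$. In particular, if $\ell_{Z_n}\to0$ pointwise on $[0,1)$, then $I(Z_n)\to\sup I$.
\end{lemma}

\begin{proof}
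Multiplication by an independent nondegenerate Bernoulli variable strictly increases any $Z$ in the Lorenz order, which gives the first claim. By (I2), there is $Z_0$ with mean one, $1/C\le Z_0\le C$ and $I(Z_0)>\theta$. Put $\eta=1/(2C)$ and $e^{-h}=1-\eta$. If $\ell_Z(e^{-h})<\eta$, convexity gives
\[
\ell_Z(v)\le\max\{v/C,\,1-C(1-v)\}\le\ell_{Z_0}(v),\qquad 0\le v\le1,
\]
and hence $I(Z)>\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}a)]
Continuity follows from dominated convergence, and strict monotonicity from (\ref{cocycle}) and Proposition \ref{comp}. At the left end of $\Xi$, the functions $e^{p\xi x}$ and $(1-e^{\xi x})^p$, respectively, tend to $1$ in $L^r$, so $c(\xi)\to I(1)$.

At the right end, the Lorenz curve of $P_\xi^p$ tends to $0$ on $[0,1)$ if $p<0$ or $r=1$. For $p<0$ this holds because $P_\xi(2h)/P_\xi(h)\to\infty$ for all $h>0$. For $p>0$ and $r=1$, the mean of $P_\xi^p$ diverges while $P_\xi$ stays locally bounded. So $c(\xi)\to\sup I$ by Lemma \ref{top}. Finally, $Y_s$ is not constant, and therefore $I(1)<J(s)<\sup I$.
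\end{proof}

We shall use the function
\[
b(s)=e^{-s}a(s)^p=\int_s^\infty\big(Q(y)-\kappa Q(s)\big)^pe^{-y}\,dy .
\]
It is positive, finite and nonincreasing on $(0,\infty)$; in the third setting this is seen from $b(s)=\int_0^\infty z^pF'(Q(s)+z)\,dz$. Hence $\log a$ is locally bounded, and it suffices to prove the bounds on $a(s+x)/a(s)$ for large $s$. If $p<0$, restricting the integral defining $a(s)$ to $(0,h)$ gives
\begin{equation}\label{lowY}
a(s)\le(1-e^{-h})^{1/p}\,Y_s(h),\qquad h>0 .
\end{equation}
In the third setting, convexity of $F^{-1}$ gives
\begin{equation}\label{convex}
Y_s(y)-Y_s(x)\ge\frac{e^{-x}-e^{-y}}{e^h-1}\,Y_{s-h}(h),\qquad0\le x\le y,\quad0<h<s .
\end{equation}

\begin{lemma}\label{compact}
Suppose that $\limsup J<c(\xi_2)$ for some $\xi_2\in\Xi$, and let $s_1>0$.
\begin{enumerate}
\item[(i)] There are $C,\beta$ such that $a(s+x)\le Ce^{\beta x}a(s)$ for $s\ge s_1$, $x\ge0$. For $p>0$ one can take $\beta=\xi_2$.
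\item[(ii)] Every sequence $s_n\ge s_1$ has a subsequence along which, for some admissible $A$, we have $J(s_n)\to I(A^p)$ and
\[
A_{s_n}(x)\to A(x),\qquad a(s_n+x)/a(s_n)\to a_A(x)
\]
at all continuity points $x>0$ of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) First let $p>0$. Put $P^H(x)=P_{\xi_2}(x\wedge H)$ and $g(s)=\log a(s)-\xi_2s$. By (I2), we can choose $H$ with $I((P^H)^p)>J(s)$ for all large $s$. For $x\le H$,
\[
P^H(x+y)-\kappa P^H(x)=e^{\xi_2x}P^{H-x}(y)\le e^{\xi_2x}P^H(y),
\]
so $a_{P^H}(x)\le e^{\xi_2x}a_{P^H}(0)$. For $x\ge H$, the function $a_{P^H}$ vanishes if $\kappa=1$; if $\kappa=0$, it is constant while $a$ is nondecreasing. Thus, if $g\ge g(s)$ on $[s,s+H]$, then $a_{P^H}/a_{P^H}(0)\le a_{A_s}$ everywhere, and Proposition \ref{comp} gives $J(s)\ge I((P^H)^p)$. For large $s$ this is impossible.

Since $b$ is nonincreasing and right-continuous, $g$ is lower semicontinuous. For large $s$ and $s'\ge s$, it attains its minimum over $[s,s']$ at some $w$, and we have just seen that $w>s'-H$. Monotonicity of $b$ gives $\log a(s')-\log a(w)\le H/p$. Hence $g(s')\le g(w)+C\le g(s)+C$.

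Now let $p<0$. By Lemma \ref{top}, there are $h_0,\eta>0$ such that, for large $s$ and $0\le x\le h_0$,
\begin{equation}\label{share}
\eta\le\int_{h_0}^\infty A_s^p\,d\mu\le\int_x^\infty A_s^p\,d\mu\le\frac{b(s+x)}{b(s)} .
\end{equation}
Iteration proves (i).

(ii) There is $h>0$ with $Y_s(h)\le Ca(s)$ for all $s\ge s_1$. For $p>0$ this is Markov's inequality. For $p<0$ it follows from local boundedness and from (\ref{share}), which implies $A_s(h_0)^p\ge\eta$. Since
\begin{equation}\label{sum}
Y_s(x)\le\sum_{0\le j\le x/h}Y_{s+jh}(h),
\end{equation}
part (i) yields $A_s(x)\le Ce^{\beta'x}$ for any fixed $\beta'>\max\{\beta,0\}$. If $p>0$, we take $\beta'<1/(pr)$.

If $p<0$, we also need lower bounds. Take $h=s_1/2$. By (i), applied on $[s_1/2,\infty)$, and by (\ref{lowY}), we have $a(s)\le Ca(s-h)\le CY_{s-h}(h)$. For $\kappa=0$ this gives $A_s\ge d$. For $\kappa=1$, together with (\ref{convex}), it gives $A_s(y)-A_s(x)\ge d(e^{-x}-e^{-y})$ for $0\le x\le y$.

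Helly's theorem provides a subsequential limit $A$; for $\kappa=1$ we set $A(0)=0$. In all cases the bounds just obtained pass to $A$. They dominate $A_s^p$ by an element of $L^r$, and they dominate the integrand defining $a_{A_s}(x)$ for each fixed $x$. Dominated convergence and (I2) give the assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{band}]
Put $g_i(s)=\log a(s)-\xi_is$. There is $H\ge1$ such that
\begin{equation}\label{down}
\inf_{[s,s+H]}g_2<g_2(s)-1/H\qquad\text{for all }s\ge H .
\end{equation}
Otherwise there are $s_n\ge n$ with $g_2\ge g_2(s_n)-1/n$ on $[s_n,s_n+n]$. A limit $A$ from Lemma \ref{compact} then satisfies $a_A(x)\ge e^{\xi_2x}$ almost everywhere. Proposition \ref{comp} gives $I(A^p)\ge c(\xi_2)$, contrary to the hypothesis.

Let $H\le s\le s'$. Choose $w\in[s,s']$ at which $g_2$ is within $1/H$ of its infimum over this interval. By (\ref{down}), $w>s'-H$. Lemma \ref{compact}(i) now gives $g_2(s')\le g_2(w)+C\le g_2(s)+1+C$, which is the upper bound.

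Under the additional hypothesis, the same limit argument provides $H\ge1$ with $\sup_{[s,s+H]}g_1>g_1(s)+1/H$ for all $s\ge H$. For $H\le s\le s'$, choose $w\in[s,s'+H]$ at which $g_1$ is within $1/H$ of its supremum over this interval. Then $w>s'$, and Lemma \ref{compact}(i) gives $g_1(s')\ge g_1(w)-C\ge g_1(s)-1-C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}c)]
Assume $J(s)\to c(\xi)$. By Theorem \ref{band}, for each small $\varepsilon>0$ and each $s_1>0$,
\begin{equation}\label{potter}
C^{-1}e^{(\xi-\varepsilon)x}\le\frac{a(s+x)}{a(s)}\le Ce^{(\xi+\varepsilon)x},\qquad s\ge s_1,\ x\ge0 .
\end{equation}
Fix $h>0$ and let $\Lambda=\limsup_{s\to\infty}a(s+h)/a(s)\in(0,\infty)$. Choose $s_n\to\infty$ along which this upper limit is attained. By Lemma \ref{compact}, we may assume that $A_{s_n}\to A$ and $A_{s_n+h}\to B$, where $I(A^p)=I(B^p)=c(\xi)$. For almost every $x$,
\[
a_B(x)=\lim_{n\to\infty}\frac{a(s_n+x+h)}{a(s_n+x)}\cdot\frac{a(s_n+x)}{a(s_n)}\cdot\frac{a(s_n)}{a(s_n+h)}\le\Lambda\,a_A(x)\,\Lambda^{-1}=a_A(x).
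\]
The equality case of Proposition \ref{comp} shows that $A=B$ almost everywhere. Consequently,
\[
a_A(x+h)=\Lambda\,a_B(x)=\Lambda\,a_A(x)
\]
for almost every $x$, and so $a_A(x+jh)=\Lambda^ja_A(x)$ for almost every $x$ and all $j\in\mathbb N$. But $a_A$ inherits the bounds (\ref{potter}) for every small $\varepsilon$. Hence $\Lambda=e^{\xi h}$.

The same argument, with the inequality reversed, applies to the lower limit. Thus $a(s+h)/a(s)\to e^{\xi h}$ for every $h>0$. Every limit $A$ of $A_s$ as $s\to\infty$ now satisfies $a_A=a_{\bar P_\xi}$ almost everywhere and $I(A^p)=c(\xi)$. By Proposition \ref{comp}, it equals $\bar P_\xi$ on $(0,\infty)$. Therefore $Y_s(x)/a(s)\to\bar P_\xi(x)$ for all $x>0$, which is (\ref{doa}).

Conversely, assume (\ref{doa}). By (I2), it suffices to dominate $(Y_s/\sigma(s))^p$ in $L^r$ for large $s$. For $p>0$, use (\ref{sum}) with $h=1$, the bound $Y_s(1)\le C\sigma(s)$, and $\sigma(s+1)/\sigma(s)\to e^\xi$. They give $Y_s(x)\le Ce^{\beta'x}\sigma(s)$ with $\beta'<1/(pr)$. For $p<0$ and $\kappa=0$, we have $Y_s/Q(s)\ge1$. For $p<0$ and $\kappa=1$, (\ref{convex}) with $h=1$ gives $Y_s(x)\ge d(1-e^{-x})\sigma(s)$.
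\end{proof}

\begin{proof}[Proof of Theorem \ref{main}b)]
For the model distributions, $Y_s$ is a multiple of $P_\xi$, so $J\equiv c(\xi)$. Conversely, let $J\equiv c(\xi)$ and $s_1>0$. Repeat the preceding argument with the supremum and infimum of $a(s+h)/a(s)$ over $s\ge s_1$ in place of the upper and lower limits. This is possible because Lemma \ref{compact} applies to all sequences $s_n\ge s_1$. It gives $a(s+h)=e^{\xi h}a(s)$ for all $s,h>0$, and then $A_s=\bar P_\xi$ by Proposition \ref{comp}. Hence $Q(s+x)-\kappa Q(s)=Ce^{\xi s}P_\xi(x)$. For $\kappa=0$ this says $Q=CP_\xi$, and for $\kappa=1$ it says that $Q-CP_\xi$ is constant.
\end{proof}

\section{Proof of Theorem \ref{free}}

Here $a$ is continuous and nondecreasing, and the Lorenz curve of $Y_s^p$ at $e^{-x}$ equals $b(s+x)/b(s)$. By (\ref{lowY}),
\begin{equation}\label{aQ}
Q(s)\le a(s)\le(1-e^{-h})^{1/p}\,Q(s+h).
\end{equation}

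a) By (\ref{aQ}) and monotonicity of $Q$, it suffices to prove the two bounds for $a$. The upper bound is contained in Theorem \ref{band}. The lower bound needs an extra argument, because $\xi^*$ may be infinite.

Let $Z^H(x)=e^{p\xi_1x}$ for $x<H$ and $Z^H(x)=0$ otherwise. Choose $H$ with $I(Z^H)<\liminf J$, and put $g(s)=\log a(s)-\xi_1s$. If $g\le g(s)$ on $[s,s+H]$, then
\[
b(s+x)/b(s)\ge e^{(p\xi_1-1)x}\ge\ell_{Z^H}(e^{-x}),\qquad x\le H,
\]
while $\ell_{Z^H}(e^{-x})=0$ for $x>H$. This gives $J(s)\le I(Z^H)$, which is impossible for large $s$. So, for large $s$ and $s'\ge s$, the maximum of $g$ over $[s,s']$ is attained at some $w>s'-H$. Thus $g(s')\ge g(w)-\xi_1H\ge g(s)-\xi_1H$. The statements on moments follow from $\Ex X^q=\int Q^q\,d\mu$.

b) For $0<\xi<\infty$ this is Theorem \ref{main}c).

If $\xi(s)\to0$, every limit $A$ in Lemma \ref{compact} along $s_n\to\infty$ has $I(A^p)=I(1)$, so $A=1$ on $(0,\infty)$. Hence $Q(s+1+x)/Q(s+1)\to1$. The converse follows from bounded convergence and (I2).

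Suppose that $\xi(s)\to\infty$, that is, $J(s)\to\sup I$. A variable with mean one and values in $[0,C]$ is Lorenz dominated by a Bernoulli variable with success probability $1/C$, whose index is less than $\sup I$. Hence the upper bound $(Q(s)/a(s))^p$ of $A_s^p$ tends to infinity. It equals $-(\log b)'(s)$ almost everywhere. Therefore $a(s+h)/a(s)\to\infty$ for every $h>0$, and (\ref{aQ}) gives $Q(s+2h)/Q(s)\to\infty$.

Conversely, if $Q(s+h)/Q(s)\to\infty$ for all $h>0$, then
\[
\frac{b(s+2h)}{b(s)}\le\frac{(Q(s+2h)/Q(s+h))^p}{1-e^{-h}}\to0,
\]
and Lemma \ref{top} gives $J(s)\to\sup I$. \qed

\section{Proofs of Proposition \ref{det} and Theorem \ref{sample}}

\begin{proof}[Proof of Proposition \ref{det}]
Let $b_n(s)=\int_s^\infty Q_n^p\,d\mu$, and rescale $Q_n$ so that $b_n(1)=1$. By Lemma \ref{top}, there are $h,\eta>0$ such that $b_n(s_n+h)\ge\eta\,b_n(s_n)$ eventually, for each of the given sequences $s_n$. Any compact subinterval of $(0,\infty)$ is eventually covered by a fixed number of intervals $[s_n,s_n+h]$. So $b_n(s)$ stays bounded away from $0$ and $\infty$ for each $s>0$. The inequalities
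\[
e^sb_n(s)\le Q_n(s)^p\le\frac{b_n(s/2)}{e^{-s/2}-e^{-s}}
\]
show the same for $Q_n(s)$.

By Helly's theorem, every subsequence has a further subsequence converging to a positive nondecreasing function $Q_\infty$ at its continuity points. By bounded convergence, $Q_n(s_n+\cdot)^p\to Q_\infty(s+\cdot)^p$ in $L^r$. The plot of $Q_\infty$ thus equals $c(\xi)$ on a dense set, and by continuity on all of $(0,\infty)$. Since $c(\xi)>I(1)$, the function $Q_\infty$ is not eventually constant. Theorem \ref{main}b) shows that $Q_\infty(s)=Ce^{\xi s}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sample}]
Write $X_i=Q(E_i)$ with iid standard exponential $E_i$. Let $\hat E_n$ be the analogue of $Q$ for the empirical distribution of $E_1,\dots,E_n$. Then $\hat J_{k,n}$ is the value at $\log(n/k)$ of the plot of $Q\circ\hat E_n$. If $\tau_n\to\infty$ and $ne^{-\tau_n}\to\infty$, Chebyshev's inequality for the binomial exceedance counts gives
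\begin{equation}\label{emp}
\hat E_n(\tau_n+x)=\tau_n+x+o_P(1)\qquad\text{for each fixed }x\ge0 .
\end{equation}

Assume (i), and take $\tau_n=\log(n/k_n)$. The random function
\[
x\mapsto\big(Q(\hat E_n(\tau_n+x))/Q(\hat E_n(\tau_n))\big)^p
\]
is bounded by $1$. By (\ref{emp}) and the locally uniform convergence of $Q(s+x)/Q(s)$, it tends to $e^{p\xi x}$ in probability for each $x$. Its $L^r$ distance from this limit therefore tends to zero in probability, and (I2) gives (ii). Clearly, (ii) implies (iii).

Assume (iii). Take $\tau_n=\frac12\log n$ and $Q_n(s)=Q(\hat E_n(\tau_n+s))$. Every subsequence has a further subsequence along which the convergence in (iii) holds almost surely for all rational $q\in(0,1)$. Proposition \ref{det} applies along it, with the dense set of points $-\log q$. Hence $Q_n(s')/Q_n(s)\to e^{\xi(s'-s)}$ in probability for all $s,s'>0$. By (\ref{emp}) and monotonicity of $Q$, also $Q(\tau_n+s')/Q(\tau_n+s)\to e^{\xi(s'-s)}$. Since $\tau_{n+1}-\tau_n\to0$, monotonicity gives $Q(s+x)/Q(s)\to e^{\xi x}$ as $s\to\infty$, which is (i).
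\end{proof}

\begin{thebibliography}{99}

\bibitem[Balkema and de Haan(1974)]{BH}
Balkema, A. A. and de Haan, L. (1974). Residual life time at great age. \emph{Annals of Probability}, 2:792--804.

\bibitem[Belzile and Davison(2026)]{BD}
Belzile, L. R. and Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

\bibitem[Bhattacharya(1963)]{Bh}
Bhattacharya, N. (1963). A property of the Pareto distribution. \emph{Sankhy\=a B}, 25:195--196.

\bibitem[Bingham et al.(1987)]{BGT}
Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Bingham and Inoue(1999)]{BI}
Bingham, N. H. and Inoue, A. (1999). Ratio Mercerian theorems with applications to Hankel and Fourier transforms. \emph{Proceedings of the London Mathematical Society}, 79:626--648.

\bibitem[de Haan and Ferreira(2006)]{HF}
de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

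\bibitem[del Castillo et al.(2014)]{CDL}
del Castillo, J., Daoudi, J. and Lockhart, R. (2014). Methods to distinguish between polynomial and exponential tails. \emph{Scandinavian Journal of Statistics}, 41:382--393.

\bibitem[Fagiuoli et al.(1999)]{FPS}
Fagiuoli, E., Pellerey, F. and Shaked, M. (1999). A characterization of the dilation order and its applications. \emph{Statistical Papers}, 40:393--406.

\bibitem[Feller(1971)]{Fe}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}. Wiley, 2nd edition.

\bibitem[Ghosh and Resnick(2010)]{GR10}
Ghosh, S. and Resnick, S. (2010). A discussion on mean excess plots. \emph{Stochastic Processes and their Applications}, 120:1492--1517.

\bibitem[Ghosh and Resnick(2011)]{GR11}
Ghosh, S. and Resnick, S. (2011). When does the mean excess plot look linear? \emph{Stochastic Models}, 27:705--722.

\bibitem[Klar(2023)]{Klar}
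Klar, B. (2023). A Pareto tail plot without moment restrictions. arXiv:2310.01076.

\bibitem[Mason(1982)]{Ma}
Mason, D. M. (1982). Laws of large numbers for sums of extreme values. \emph{Annals of Probability}, 10:754--764.

\bibitem[Ord et al.(1983)]{OPT}
Ord, J. K., Patil, G. P. and Taillie, C. (1983). Truncated distributions and measures of income inequality. \emph{Sankhy\=a B}, 45:413--430.

\end{thebibliography}

\end{document}
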